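# Optimal Convergence Exponents for Sparse Distributions under the Taxicab Mechanism, and When the Iterative Bayesian Update Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative Bayesian update (IBU) estimates a distribution from locally obfuscated data. It is known to be consistent under the taxicab mechanism, which adds independent geometric or Laplace noise to each coordinate. We determine its rate of convergence for distributions on at most $k$ unknown points of a $d$-dimensional cube, with no assumption on their weights or separation. Let $\gamma(K)$ be the largest value of $2u+3v$ over nonnegative integers with $u+v\le d$ and $2^u3^v\le K$. Fix $k$, $d$ and the privacy level. On the continuum, or on any grid of spacing at most $n^{-1/2}$, the minimax earth mover's error from $n$ reports is $n^{-1/\gamma(2k)}$, and the worst-case error of IBU is $n^{-1/\gamma(2k+1)}$, both up to logarithmic factors. The exponent $\gamma(2k)$ is at most $2\log_2(2k)$, whereas for Gaussian noise it is $4k-2$. Without knowing $k$, IBU attains the optimal exponent except when $k=1$ or $k=(3^d-1)/2$, and in these cases it is polynomially suboptimal. The minimax rate and the upper bound for IBU extend to a class of smoother product mechanisms, with one formula linking the logarithmic exponent to $4k-2$.

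## 1 Introduction

In the local model of privacy, each user perturbs their own record, and a collector reconstructs the population's distribution from the perturbed reports. For locations and other numerical data, a common requirement is metric privacy [3], [4], and a standard reconstruction method is the iterative Bayesian update (IBU) [5]. This method computes a maximum likelihood estimate (MLE) [2].

ElSalamouny and Palamidessi [1] proved that IBU is consistent on a fixed finite alphabet under several mechanisms. One of them is the *taxicab mechanism*, which they introduced. In their experiments IBU recovers concentrated location data far better than matrix inversion (INV). They explain the behavior of INV by lower bounds on its error before post-processing. Their analysis leaves open how accurate IBU is, and whether another estimator could do substantially better.

We answer both questions for the basic model of concentrated data: a distribution on at most $k$ unknown points of $[0,1]^d$. The points may be arbitrarily close and their weights arbitrarily small. We fix $k$, $d$ and the privacy level, and consider the worst-case expected earth mover's distance as the number $n$ of reports grows.

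For smooth noise, the optimal rate in this model is known to be $n^{-1/(4k-2)}$ [7], [8], [9]. For the taxicab mechanism, the rate is governed by the integer program

$$
\gamma(K)=\max\{2u+3v:\ u,v\in\mathbb N,\ \ u+v\le d,\ \ 2^u3^v\le K\},\tag{1}
$$

where $\mathbb N$ includes $0$. On fine grids and up to logarithmic factors, the optimal rate is $n^{-1/\gamma(2k)}$ and the rate of IBU is $n^{-1/\gamma(2k+1)}$. Table 1 shows the planar case. There IBU has the optimal exponent for two points, for three, and for five or more, but not for one or four.

**Table 1.** Rates under the planar taxicab mechanism on fine grids, up to logarithmic factors.

| Number of points $k$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Best estimator | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/6}$ |
| IBU | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/6}$ | $n^{-1/6}$ |

### 1.1 Contributions

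The upper bounds below are uniform in the grid spacing. The lower bounds in the first and third items require spacing at most $n^{-1/2}$, and include the continuum.

- We find the minimax exponent for $k$-point distributions under every product mechanism of finite order, in the sense of Definition 1 (Theorem 2).
- For the same mechanisms, we bound the error of IBU, which is not told $k$ (Theorem 3).
- For the taxicab mechanism, we show that this bound has the exact exponent. Hence IBU misses the minimax exponent precisely when $k=1$ or $k=(3^d-1)/2$ (Theorem 4 and Corollary 1).
- For the truncated taxicab mechanism, we show that both variants of INV, after post-processing, have error bounded away from zero once the grid is fine enough relative to $n$ (Proposition 4).

### 1.2 Structure of the paper

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 outlines the argument. Section 5 gives a quantitative form of identification, from which Section 6 derives the rates. Section 7 treats the taxicab mechanism, and Section 8 concludes. All proofs are in the appendices.

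## 2 Related work

**Finite mixtures.** Heinrich and Kahn [7] established the minimax rate $n^{-1/(4k-2)}$ for smooth, strongly identifiable one-parameter families. Wu and Yang [8] treated Gaussian mixtures by comparing moments, and Doss, Wu, Yang and Zhou [9] showed that the exponent is the same in every fixed dimension. The Laplace density has a corner, so these results do not apply to it. We borrow from this literature the ideas of grouping atoms by scale and of controlling high moments by low ones. The distinction between comparing two sparse distributions and comparing a sparse one with an arbitrary one also appears in [8].

Kalavasis, Kothari, Li and Zampetakis [10] learn mixtures with slowly decaying characteristic functions, including Laplace mixtures, without a separation requirement. Their aim is polynomial running time rather than the exact statistical exponent.

**Laplace deconvolution.** For unrestricted distributions on the line, the minimax earth mover's rate is $n^{-1/5}$ [11]. Scricciolo [12] proved a rate of $n^{-1/8}$ for the MLE, and Rousseau and Scricciolo [13] obtained $n^{-1/5}$ for a Bayesian procedure, both up to logarithms. Xiong, Ju and Rao [14] bound the error of the MLE with explicit dependence on the privacy noise. These rates do not exploit sparsity. Our Proposition 2, which does, is analogous to the adaptation of convex regression to piecewise affine functions [15].

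**Sparse measures in product spaces.** The principle that about $\log_2k$ coordinates suffice to detect a $k$-sparse signal is central to population recovery [16], [17], [18]. In that problem the alphabet is $\{0,1\}^d$, so atoms cannot approach each other. The index set $\prod_i(\alpha_i+1)\le K$ used below occurs in multivariate Prony methods [19], and the triangular matrix in our Lemma 1 is a form of the footprint argument from coding theory [20]. Our main technical step, Lemma 2, turns this algebraic bound into an estimate that is uniform over all configurations of atoms.

## 3 Preliminaries

### 3.1 The local privacy model

For a spacing $s\in(0,1]$, let $\mathcal U=s\mathbb Z\cap[0,1]$. For $s=0$, let $\mathcal U=[0,1]$. The alphabet is $\mathcal X=\mathcal U^d$. Each of $n\ge3$ users independently draws a value from a distribution $\theta$ on $\mathcal X$ and applies a one-dimensional mechanism independently to each coordinate. The reports are $Z^1,\dots,Z^n$. We write $P$ for expectation over one report and $P_n$ for the average over the observed reports.

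A distribution is *$k$-sparse* if it has at most $k$ atoms, and $\mathcal C_k$ is the set of such distributions on $\mathcal X$. The earth mover's distance with Euclidean ground metric is denoted by $W$. For a finitely supported signed measure $f$, we write $\langle f,\psi\rangle=\sum_xf_x\psi(x)$ and $\hat f(\omega)=\sum_xf_xe^{i\omega\cdot x}$.

### 3.2 Mechanisms of finite order

Throughout, $b>2$ is a real number that is not an even integer. Define

$$
\|f\|_b^2=\int_{\mathbb R^d}|\hat f(\omega)|^2\prod_{i=1}^d(1+|\omega_i|)^{-b-1}\,d\omega .
$$

**Definition 1.** A one-dimensional mechanism on $\mathcal U$ has *order $b$ with constant $B$* if its output laws have densities $m_x(z)\in[1/B,B]$, continuous in $x$, with respect to some probability measure $\pi$, and

$$
B^{-1}\|f\|_b^2\le\Big\|\sum_xf_xm_x\Big\|_{L^2(\pi)}^2\le B\|f\|_b^2
$$

for every finitely supported signed measure $f$ on $\mathcal U$.

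The *geometric mechanism* with parameter $\lambda>0$ reports $z\in s\mathbb Z$ with probability proportional to $e^{-\lambda|z-x|}$. For $s=0$ we use the Laplace density of the same form. The truncated version moves reports outside the range of $\mathcal U$ to the nearest endpoint. Applying either version to each coordinate gives the *taxicab mechanism*, defined for $d=2$ in [1].

**Proposition 1.** *The geometric and Laplace mechanisms, truncated or not, have order $3$, with a constant that depends only on $\lambda$. Adding the sum of $j$ independent Laplace variables with parameter $\lambda$ gives order $4j-1$, with a constant that depends only on $\lambda$ and $j$. In each case $\pi$ may be the output law of any fixed input.*

From now on the mechanism is the $d$-fold product of a mechanism of order $b$. We reuse $\pi$ and $m_x$ for the product measure and densities, and put $m_f=\sum_xf_xm_x$. Inequalities between positive semidefinite forms are preserved by tensor powers. Therefore

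$$
m_x\asymp1,\qquad\|m_f\|_{L^2(\pi)}\asymp\|f\|_b .\tag{2}
$$

Unless stated otherwise, constants in $\lesssim$ and $\asymp$, and the meaning of "large $n$", depend only on $k,d,b,B$. They never depend on $s$ or $\theta$.

### 3.3 The estimators

Up to an additive constant, the log-likelihood of a distribution $\phi$ is $L(\phi)=\sum_{i}\log m_\phi(Z^i)$. On a finite alphabet, IBU iterates

$$
\theta_x^{t+1}=\theta_x^t\,P_n(m_x/m_{\theta^t})
$$

from a distribution of full support, and converges to a maximizer of $L$ [2].

We write $\hat\theta$ for any finitely supported maximizer of $L$ over all distributions on $\mathcal X$, and call it the *IBU estimate*. Such a maximizer also exists when $s=0$ [21]. We do not assume that it is unique. The *sparse MLE* $\hat\theta_k$ is any maximizer of $L$ over $\mathcal C_k$.

For a square mechanism matrix $M$ and empirical distribution of reports $q$, matrix inversion forms $qM^{-1}$. The estimator INV-N normalizes the positive part of this vector, and INV-P takes its Euclidean projection onto the simplex [6].

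## 4 Roadmap of the main theoretical results

For an integer $K\ge2$, define

$$
\mathcal A_K=\Big\{\alpha\in\mathbb N^d:\prod_i(\alpha_i+1)\le K\Big\},\qquad
\gamma(K)=\max_{\alpha\in\mathcal A_K}\sum_{i=1}^d\min(2\alpha_i,b).\tag{3}
$$

We always have $\gamma(K)\ge2$. For $b=3$ there is no gain from taking $\alpha_i>2$, so (3) reduces to (1).

To see where (3) comes from, take a one-dimensional finite difference of order $\alpha$ with step $\ell$. It has $\alpha+1$ atoms and squared norm of order $\ell^{\min(2\alpha,b)}$. Under tensor products, the numbers of atoms multiply and the exponents add. This produces two $k$-sparse distributions at distance $\ell$ that cannot be distinguished with fewer than about $\ell^{-\gamma(2k)}$ reports.

Theorem 1 shows that no other configuration is harder. Proposition 2 shows that maximum likelihood estimates a sparse distribution at nearly the rate $n^{-1/2}$ in the norm $\|\cdot\|_b$. Together they give the upper bounds. IBU may return a distribution with more than $k$ atoms, and this changes the relevant value of $K$ from $2k$ to $2k+1$.

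## 5 Identification of sparse distributions

The *index* of a finitely supported signed measure is

$$
\min\{\text{number of atoms},\ \ 2\cdot(\text{number of positive atoms})+1\}.
$$

Restricting a measure to a subset cannot increase its index. If $\theta$ is $k$-sparse, then $\theta-\phi$ has index at most $2k+1$ for every finitely supported distribution $\phi$, and at most $2k$ if $\phi$ is $k$-sparse.

Fix a bound $N$ on the number of atoms. For side lengths $t\in(0,1]^d$, define the size of $f$ at resolution $t$ by

$$
S_f(t)=\sup\Big\{|\langle f,\psi\rangle|:\ \psi\in C^\infty(\mathbb R^d),\ \ t^\beta\|\partial^\beta\psi\|_\infty\le1\ \text{ for all }\beta\in\{0,\dots,N+\lceil b\rceil\}^d\Big\}.
$$

In the next two lemmas, constants depend only on $N,K,d,b$.

**Lemma 1.** *If $f$ has at most $N$ atoms, all in $[-N,N]^d$, and has index at most $K$, then*

$$
S_f(1,\dots,1)\lesssim\max_{\alpha\in\mathcal A_K}|\langle f,x^\alpha\rangle| .
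$$

Lemma 1 concerns a single resolution. In general, atoms cluster at several scales, which differ between coordinates. The next lemma is proved by coarsening the resolution along a path chosen with the help of Lemma 1.

**Lemma 2.** *If $f$ has at most $N$ atoms and index at most $K$, then for every $\ell\in(0,1]$,*

$$
S_f(\ell,\dots,\ell)\lesssim\ell^{-\gamma(K)/2}\|f\|_b .
$$

**Theorem 1 (Stable identification).** *Let $\theta$ and $\phi$ be distinct, finitely supported distributions on $[0,1]^d$, with $\theta$ being $k$-sparse. Put $h=\|\phi-\theta\|_b$.*

1. *If $\phi$ is $k$-sparse, then $W(\phi,\theta)\lesssim h^{2/\gamma(2k)}$.*
2. *Whatever the number of atoms of $\phi$, we have $W(\phi,\theta)\lesssim\big(h\log(e+1/h)\big)^{2/\gamma(2k+1)}$.*

## 6 Convergence rates

### 6.1 Fitting the distribution of the reports

Although IBU searches over all distributions, nonnegativity limits how much noise it can fit when the truth is sparse. Put $\Lambda=(\log n)^{1+d/2}$.

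**Proposition 2.** *Let $\theta\in\mathcal C_k$. Let $\hat h$ be the supremum of $\|\phi-\theta\|_b$ over finitely supported distributions $\phi$ on $\mathcal X$ with $L(\phi)\ge L(\theta)-1$. Then*

$$
\Pr[\hat h>\rho]\lesssim\frac{\Lambda^2}{n\rho^2}\quad\text{for all }\rho>0,\qquad\text{and}\qquad\mathbf E\,\hat h\lesssim\frac{\Lambda}{\sqrt n}.
$$

### 6.2 The minimax rate

**Theorem 2.** *Consider a product mechanism of order $b$. For every spacing $s\in[0,1]$,*

$$
\sup_{\theta\in\mathcal C_k}\mathbf E\,W(\hat\theta_k,\theta)\lesssim\Big(\frac{\log^{d+4}n}{n}\Big)^{1/\gamma(2k)} .
$$

*If $n$ is large and $s\le n^{-1/2}$, then every estimator $\tilde\theta$ satisfies*

$$
\sup_{\theta\in\mathcal C_k}\mathbf E\,W(\tilde\theta,\theta)\gtrsim n^{-1/\gamma(2k)} .
$$

Since $\sum_i\alpha_i\le\prod_i(\alpha_i+1)-1$, we have $\gamma(2k)=4k-2$ whenever $b>4k-2$. Thus (3) recovers the classical exponent when the noise is smooth enough relative to $k$.

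### 6.3 The rate of IBU

**Theorem 3.** *Consider a product mechanism of order $b$. For every spacing $s\in[0,1]$,*

$$
\sup_{\theta\in\mathcal C_k}\mathbf E\,W(\hat\theta,\theta)\lesssim\Big(\frac{\log^{d+4}n}{n}\Big)^{1/\gamma(2k+1)} .
$$

*The same bound holds for any IBU iterate whose log-likelihood is within $1$ of the maximum.*

## 7 The taxicab mechanism

In this section $b=3$, and constants depend only on $k,d,\lambda$.

### 7.1 The exponents

**Proposition 3.** *We have $2\min(d,\lfloor\log_2K\rfloor)\le\gamma(K)\le\min(3d,\,2\log_2K)$. Moreover, $\gamma(2k+1)=\gamma(2k)$ unless $k=1$ or $k=(3^d-1)/2$. In these cases $\gamma(2k+1)=\gamma(2k)+1$.*

### 7.2 The cases in which IBU is suboptimal

The gap in the exceptional cases is a property of IBU itself. In the plane, put equal mass on the four edge midpoints of a small square. The resulting reports closely resemble those of a distribution on the four corners and the center. An estimator that knows $k=4$ can exclude this five-point alternative. The likelihood, however, increases in its direction with constant probability, and this forces IBU away from the truth.

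**Theorem 4.** *Consider the taxicab mechanism, truncated or not, and let $k=(3^v-1)/2$ with $v\in\{1,d\}$. If $n$ is large and $s\le n^{-1/2}$, there is $\theta\in\mathcal C_k$ such that, with probability at least $1/10$,*

$$
W(\hat\theta,\theta)\gtrsim\Lambda^{-3v}\,n^{-1/(3v)} .
$$

Here $3v=\gamma(2k+1)$. Combining Theorems 2–4 with Proposition 3 gives the main result.

**Corollary 1.** *Fix $k,d,\lambda$ and let $s\le n^{-1/2}$. Under the taxicab mechanism, up to powers of $\log n$, the minimax expected error over $\mathcal C_k$ is $n^{-1/\gamma(2k)}$, and the worst-case expected error of IBU is $n^{-1/\gamma(2k+1)}$. The exponents agree if and only if $k\notin\{1,(3^d-1)/2\}$.*

### 7.3 On the estimation error of INV

Theorem 3 holds however fine the grid is. Neither post-processing step gives INV such a guarantee.

**Proposition 4.** *Consider the truncated taxicab mechanism. There is $c>0$, depending only on $k,d,\lambda$, with the following property. For each $n$ there is $s_n>0$ such that, for all $0<s\le s_n$ and all $\theta\in\mathcal C_k$, both INV-N and INV-P have expected error at least $c$.*

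## 8 Conclusion and future work

For sparse distributions under the taxicab mechanism on fine grids, we have determined both the minimax exponent and the exponent of IBU. They coincide for all but at most two values of $k$ in each dimension.

Several questions remain. We have not determined the logarithmic factors. The constants are not explicit, because Lemma 1 uses compactness. The matching lower bound for IBU in the cases $\gamma(2k+1)>\gamma(2k)$ is proved only for the taxicab mechanism. Finally, it would be useful to treat distributions that combine atoms with a diffuse background.

## References

[1] E. ElSalamouny and C. Palamidessi, "On the consistency and performance of the iterative Bayesian update," *IEEE Trans. Dependable Secure Comput.*, 2026. arXiv:2508.09980.

[2] E. ElSalamouny and C. Palamidessi, "Generalized iterative Bayesian update and applications to mechanisms for privacy protection," *IEEE EuroS&P*, 2020.

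[3] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe and C. Palamidessi, "Broadening the scope of differential privacy using metrics," *PETS*, 2013.

[4] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis and C. Palamidessi, "Geo-indistinguishability: Differential privacy for location-based systems," *ACM CCS*, 2013.

[5] D. Agrawal and C. C. Aggarwal, "On the design and quantification of privacy preserving data mining algorithms," *PODS*, 2001.

[6] P. Kairouz, K. Bonawitz and D. Ramage, "Discrete distribution estimation under local privacy," *ICML*, 2016.

[7] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[8] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[9] N. Doss, Y. Wu, P. Yang and H. H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, 2023.

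[10] A. Kalavasis, P. K. Kothari, S. Li and M. Zampetakis, "Learning mixture models via efficient high-dimensional sparse Fourier transforms," arXiv:2601.05157, 2026.

[11] J. Dedecker, A. Fischer and B. Michel, "Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one," *Electron. J. Stat.*, vol. 9, 2015.

[12] C. Scricciolo, "Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures," arXiv:1708.05445, 2017.

[13] J. Rousseau and C. Scricciolo, "Wasserstein convergence in Bayesian and frequentist deconvolution models," arXiv:2309.15300, 2023.

[14] Y. Xiong, N. P. Ju and V. Rao, "Statistical properties of nonparametric MLE under Laplace noise," arXiv:2608.25997, 2026.

[15] A. Guntuboyina and B. Sen, "Global risk bounds and adaptation in univariate convex regression," *Probab. Theory Related Fields*, vol. 163, 2015.

[16] A. Wigderson and A. Yehudayoff, "Population recovery and partial identification," *FOCS*, 2012.

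[17] S. Lovett and J. Zhang, "Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions," *STOC*, 2015.

[18] A. De, M. Saks and S. Tang, "Noisy population recovery in polynomial time," *FOCS*, 2016.

[19] T. Sauer, "Prony's method in several variables: Symbolic solutions by universal interpolation," *J. Symbolic Comput.*, vol. 84, 2018.

[20] O. Geil and T. Høholdt, "Footprints or generalized Bezout's theorem," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[21] B. G. Lindsay, "The geometry of mixture likelihoods: A general theory," *Ann. Statist.*, vol. 11, 1983.

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[23] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proofs of Section 3

**Proof of Proposition 1.** For the geometric mechanism, let $dz$ denote $s$ times counting measure on $s\mathbb Z$. For $s=0$, let it denote Lebesgue measure. The output density is $ae^{-\lambda|z-x|}$, with $a\asymp1$ uniformly in $s\in[0,1]$. Let $\pi$ be the output law of $x_0\in\mathcal U$. Then

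$$
m_x(z)=e^{-\lambda(|z-x|-|z-x_0|)}\in[e^{-\lambda},e^\lambda].
$$

Truncating $z$ does not change any $m_x(z)$, so it suffices to treat the untruncated mechanism.

Put $F(z)=\sum_xf_x\,ae^{-\lambda|z-x|}$. Then

$$
\|m_f\|^2_{L^2(\pi)}=a^{-1}\int F^2e^{\lambda|z-x_0|}\,dz\asymp\int F^2\,dz .
$$

Indeed, the weight is of order one within the range of $\mathcal U$. On each outer half-line, $F$ is a multiple of $e^{-\lambda|z|}$, and both integrals are comparable to the square of that multiple.

For $s=0$, Plancherel's identity finishes the proof, since the noise has characteristic function $(1+\omega^2/\lambda^2)^{-1}$. For $s>0$, the characteristic function is

$$
\Big(1+\frac{\sin^2(\omega s/2)}{\sinh^2(\lambda s/2)}\Big)^{-1},
$$

which is comparable to $(1+|\omega|)^{-2}$ on the period $I$ centered at $0$. Hence $\int F^2dz\asymp\int_I|\hat f|^2(1+|\omega|)^{-4}d\omega$. The function $\hat f$ has the same period. For $\omega\in I$, the weights at its nonzero translates sum to $O(s^4)\lesssim(1+|\omega|)^{-4}$. So the last integral is comparable to $\|f\|_3^2$.

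For a sum of $j$ Laplace variables, the likelihood ratios remain in $[e^{-\lambda},e^\lambda]$. On each half-line outside $[0,1]$, the function $F$ is $e^{-\lambda|z|}$ times a polynomial of degree less than $j$. The weighted and unweighted norms are finite on this $j$-dimensional space, and hence equivalent. Plancherel's identity, with characteristic function $(1+\omega^2/\lambda^2)^{-j}$, gives order $4j-1$. ∎

## Appendix B: Proofs of Section 5

A *cutoff of a set $A$ at scale $t$* is a smooth function with values in $[0,1]$ that equals $1$ on $A$, vanishes at sup-distance at least $t$ from $A$, and has derivatives of order $j$ bounded by $C_jt^{-j}$. One is obtained by mollifying the indicator of the $t/2$-neighborhood of $A$.

**Proof of Lemma 1.** Let $\mu(f)=\max|\langle f,x^\alpha\rangle|$, with the maximum over $\alpha\in\{0,\dots,N-1\}^d$. The atoms lie on a product grid with at most $N$ values in each coordinate. By Newton interpolation, any smooth $\psi$ agrees on this grid with a polynomial of degree less than $N$ in each variable. Divided differences are bounded by derivatives, so its coefficients are bounded by a constant times

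$$
\max_{\beta\in\{0,\dots,N-1\}^d}\ \sup_{[-N,N]^d}|\partial^\beta\psi| .
$$

Consequently $S_f(1,\dots,1)\lesssim\mu(f)$, and $|\langle f,x^\alpha\rangle|\le C_\alpha\mu(f)$ for every $\alpha\in\mathbb N^d$.

Suppose the lemma fails. Then there are measures $f_j$ satisfying its hypotheses, with $\mu(f_j)=1$, whose moments indexed by $\mathcal A_K$ tend to zero. Along a subsequence, each moment $\langle f_j,x^\alpha\rangle$ converges to a limit $\mu_\alpha$, and some limit is nonzero. Let $\alpha$ be the lexicographically smallest index with $\mu_\alpha\ne0$. Put $D=\prod_i(\alpha_i+1)$.

List the indices that are coordinatewise at most $\alpha$ in lexicographic order, as $\beta^1,\dots,\beta^D$. Then $\beta^{D+1-i}=\alpha-\beta^i$. The symmetric matrix $(\mu_{\beta^i+\beta^{i'}})$ therefore has entry $0$ when $i+i'\le D$, and entry $\mu_\alpha$ when $i+i'=D+1$. It is nonsingular, and its quadratic form vanishes on a subspace of dimension $\lfloor D/2\rfloor$. Hence it has at least $\lfloor D/2\rfloor$ positive eigenvalues.

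This matrix is the limit of

$$
\sum_x(f_j)_x\,u_xu_x^{\mathsf T},\qquad u_x=(x^{\beta^i})_{i\le D}.
$$

For large $j$, these matrices are also nonsingular with at least $\lfloor D/2\rfloor$ positive eigenvalues. So $f_j$ has at least $D$ atoms, of which at least $\lfloor D/2\rfloor$ are positive. Its index is thus at least $D$, which gives $D\le K$. Then $\alpha\in\mathcal A_K$ and $\mu_\alpha=0$, a contradiction. ∎

**Lemma 3.** *Let $t\in(0,1]^d$. Suppose that $\psi$ is smooth and compactly supported, that its support has volume $\lesssim\prod_it_i$, and that $t^\beta\|\partial^\beta\psi\|_\infty\lesssim1$ for $\beta\in\{0,\dots,\lceil b\rceil\}^d$. Then every finitely supported $f$ satisfies*

$$
|\langle f,\psi\rangle|\lesssim\|f\|_b\prod_it_i^{-b/2}.
$$

*Proof.* Plancherel's identity gives $\int|\hat\psi|^2\prod_i(1+t_i|\omega_i|)^{b+1}d\omega\lesssim\prod_it_i$. Since $1+|\omega_i|\le(1+t_i|\omega_i|)/t_i$, we obtain $\int|\hat\psi|^2\prod_i(1+|\omega_i|)^{b+1}d\omega\lesssim\prod_it_i^{-b}$. Now apply Fourier inversion and the Cauchy–Schwarz inequality. ∎

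**Proof of Lemma 2.** Write $S=S_f$ and $\gamma=\gamma(K)$. A *gap of coordinate $i$* is the difference between two consecutive values taken by that coordinate on the atoms. There are fewer than $dN$ gaps in total.

*Step 1: comparison with the norm.* Take a test function in the definition of $S(t)$. For each $i$, multiply it by a cutoff at scale $t_i$ of the set of $i$-th coordinates of the atoms. This leaves its pairing with $f$ unchanged, and Lemma 3 gives

$$
S(t)\prod_it_i^{b/2}\lesssim\|f\|_b .\tag{4}
$$

*Step 2: coarsening without crossing a gap.* We claim that for every $t$ there is $\alpha\in\mathcal A_K$ such that

$$
S(t')\gtrsim S(t)\prod_i(t_i/t_i')^{\alpha_i}\tag{5}
$$

whenever, for each $i$, we have $t_i\le t_i'\le1$ and no gap of coordinate $i$ lies in $(t_i,t_i')$.

Cut axis $i$ at every gap larger than $t_i$. The resulting groups of coordinate values have diameter at most $Nt_i$. Products of groups divide the atoms into at most $N$ nonempty blocks. The restriction $g$ of $f$ to one of these blocks satisfies $S_g(t)\ge S(t)/N$. Let $y$ be an atom of $g$. Applying Lemma 1 in the variables $(x_i-y_i)/t_i$ gives $\alpha\in\mathcal A_K$ with

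$$
\Big|\Big\langle g,\prod_i\Big(\frac{x_i-y_i}{t_i}\Big)^{\alpha_i}\Big\rangle\Big|\gtrsim S(t).
$$

This $\alpha$ does not depend on $t'$. Let $\chi_i$ be a cutoff at scale $t_i'$ of the $i$-th group defining the block. Every gap at which we cut has length at least $t_i'$, so $\prod_i\chi_i(x_i)$ vanishes on all other blocks. A constant multiple of

$$
\prod_i\chi_i(x_i)\Big(\frac{x_i-y_i}{t_i'}\Big)^{\alpha_i}
$$

is admissible for $S(t')$. Pairing it with $f$ proves (5).

*Step 3: the path.* A *state* is a pair $(t,\tau)$ with $0<t_i\le\tau\le1$ for all $i$. Its potential is

$$
\Psi(t,\tau)=S(t)\,\tau^{\gamma/2}\prod_i(t_i/\tau)^{b/2}.
$$

We start at $t=(\ell,\dots,\ell)$ and $\tau=\ell$, where $\Psi=\ell^{\gamma/2}S(\ell,\dots,\ell)$. By (4), every state with $\tau=1$ has $\Psi\lesssim\|f\|_b$. It suffices to reach such a state in a bounded number of moves, each reducing $\Psi$ by at most a constant factor.

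Given a state with $\tau<1$, take $\alpha$ from Step 2 and let $I=\{i:2\alpha_i<b\}$. Let $\sigma$ be the minimum of $1$ and of all gaps of coordinates $i\in I$ that exceed the corresponding $t_i$. Set

$$
\tau'=\max(\tau,\sigma),\qquad
t_i'=\begin{cases}\max(t_i,\sigma),&i\in I,\\ t_i,&i\notin I.\end{cases}
$$

Then $(t',\tau')$ is a state and (5) applies. Also $t_i'/t_i\ge\tau'/\tau$ for $i\in I$, because $t_i\le\tau$. Hence

$$
\Psi(t',\tau')\gtrsim\Psi(t,\tau)\Big(\frac{\tau'}{\tau}\Big)^{(\gamma-db)/2}\prod_{i\in I}\Big(\frac{t_i'}{t_i}\Big)^{b/2-\alpha_i}
\ge\Psi(t,\tau)\Big(\frac{\tau'}{\tau}\Big)^{(\gamma-\sum_i\min(2\alpha_i,b))/2}.
$$

The last exponent is nonnegative by (3), so $\Psi(t',\tau')\gtrsim\Psi(t,\tau)$.

If $\sigma=1$, then $\tau'=1$. Otherwise the number of gaps exceeding their corresponding side length has strictly decreased. The path therefore ends within $dN$ moves. ∎

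For a $k$-sparse distribution $\theta$, let $A_i$ be the set of $i$-th coordinates of its atoms.

**Lemma 4.** *Let $\theta$ and $\phi$ be finitely supported distributions on $[0,1]^d$, with $\theta$ being $k$-sparse. For every $i$ and $t>0$,*

$$
\phi\{x:\operatorname{dist}(x_i,A_i)\ge t\}\lesssim t^{-b/2}\|\phi-\theta\|_b .
$$

*Proof.* We may assume $t\le1$. Let $\psi$ be the product of a cutoff of $A_i$ at scale $t$ in coordinate $i$ and cutoffs of $[0,1]$ at scale $1$ in the other coordinates. The probability in question is at most $1-\langle\phi,\psi\rangle=\langle\theta-\phi,\psi\rangle$. Apply Lemma 3. ∎

We also need a Taylor estimate. Let $\mathcal H$ be the Hilbert space of real tempered distributions with finite norm $\|\cdot\|_b$. Put $r=\lfloor b/2\rfloor$, so that $2r<b<2r+2$. In dimension one, the first $r$ derivatives of a Dirac mass belong to $\mathcal H$. Let $T_a(x)\in\mathcal H$ be the Taylor polynomial of degree $r$ of the map $x\mapsto\delta_x$ at $a$. With $u=|x-a|$,

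$$
\|\delta_x-T_a(x)\|_b^2\lesssim\int\min\big(|u\omega|^{2r+2},|u\omega|^{2r}\big)\,|\omega|^{-b-1}d\omega\lesssim u^b .\tag{6}
$$

**Proof of Theorem 1.** First suppose that $f=\theta-\phi$ has a bounded number of atoms and index at most $K$. Take a minimum spanning tree of its atoms in the sup-distance. Deleting an edge $e$ of length $\ell_e$ splits the atoms into a set $C_e$ and its complement, at distance at least $\ell_e$. A cutoff of $C_e$ and Lemma 2 give

$$
|f(C_e)|\lesssim\min\big(1,\ \ell_e^{-\gamma(K)/2}\|f\|_b\big).
$$

Transporting mass along the tree and using $\gamma(K)\ge2$, we obtain

$$
W(\phi,\theta)\le\sqrt d\sum_e\ell_e|f(C_e)|\lesssim\|f\|_b^{2/\gamma(K)} .\tag{7}
$$

With $K=2k$, this proves the first statement.

For the second statement, we reduce the number of atoms of $\phi$. Let $a_i(x)$ be a point of $A_i$ nearest to $x_i$, and let $a(x)=(a_i(x))_{i\le d}$. Define

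$$
T(x)=\bigotimes_iT_{a_i(x)}(x_i),\qquad E(x)=\sum_i|x_i-a_i(x)|^{b/2}.
$$

Replacing one tensor factor at a time and using (6) gives $\|\delta_x-T(x)\|_b\lesssim E(x)$. By Lemma 4,

$$
\langle\phi,E\rangle\lesssim\int_0^1\min(1,h/u)\,du\lesssim h\log(e+1/h).
$$

Choose a $1$-Lipschitz function $\psi$ with $W(\phi,\theta)=\langle\phi-\theta,\psi\rangle$. By Carathéodory's theorem, there is a distribution $\phi'$ with at most $k^d(r+1)^d+3$ atoms that has the same integrals as $\phi$ against $\psi$, against $E$, and against all the functions

$$
\mathbf 1[a(x)=a]\,(x-a)^\beta,\qquad a\in\prod_iA_i,\quad\beta\in\{0,\dots,r\}^d .
$$

Then $\phi'$ and $\phi$ have the same integral of $T$. Hence $\|\phi'-\phi\|_b\lesssim\langle\phi,E\rangle$, and so $\|\phi'-\theta\|_b\lesssim h\log(e+1/h)$. Moreover,

$$
W(\phi,\theta)=\langle\phi'-\theta,\psi\rangle\le W(\phi',\theta).
$$

Apply (7) to $\theta-\phi'$, whose index is at most $2k+1$. ∎

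## Appendix C: Proofs of Section 6

**Lemma 5.** *Let $\theta\in\mathcal C_k$. Let $w$ be a fixed function of the report with $|w|\lesssim1$, and let $\epsilon_i$ be independent random signs. Let $\xi$ be either of the processes*

$$
\xi(g)=\sqrt n\,(P_n-P)(wg),\qquad\xi(g)=n^{-1/2}\sum_i\epsilon_iw(Z^i)g(Z^i).
$$

*There is a random variable $Y$ with $\mathbf EY^2\lesssim\Lambda^2$ such that, almost surely, every finitely supported distribution $\phi$ on $\mathcal X$ satisfies*

$$
|\xi(m_{\phi-\theta})|\le Y\big(\|\phi-\theta\|_b+n^{-1/2}\big).
$$

*Proof.* In both cases $\xi$ is linear and $\mathbf E\,\xi(g)^2\lesssim\|g\|^2_{L^2(\pi)}$. If $s=0$, continuity allows us to restrict to distributions $\phi$ with rational atoms. We therefore need only countably many almost sure identities.

*A multiscale expansion.* For a dyadic interval $I\subseteq[0,2)$, let $T_I$ be the Taylor polynomial at its left endpoint. Let $I^+$ be its parent, with $T_{I^+}=0$ for $I=[0,2)$. By (6),

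$$
\delta_x=\sum_{I\ni x}(T_I-T_{I^+})(x).
$$

Each summand is a polynomial of degree at most $r$, with norm $\lesssim|I|^{b/2}$ throughout $I$. When $I$ is rescaled to unit length, its coefficients obey the same bound. Taking tensor products gives

$$
\delta_x=\sum_Q|Q|^{b/2}\sum_{\beta\in\{0,\dots,r\}^d}c_{Q,\beta}(x)\,e_{Q,\beta},\qquad|c_{Q,\beta}|\le\mathbf 1_Q,\quad\|e_{Q,\beta}\|_b\lesssim1 .\tag{8}
$$

Here $Q=\prod_iI_i$ ranges over products of dyadic intervals, and $|Q|$ is its volume. Since $b>2$, the sum $\sum_I|I|^{b/2}$ converges.

By (2), the map $\delta_x\mapsto m_x$, for $x\in\mathcal X$, extends to a linear map $J:\mathcal H\to L^2(\pi)$ of bounded norm. We take $J$ to be zero on the orthogonal complement of these Dirac masses. The variables $\xi_Q=\sum_\beta|\xi(Je_{Q,\beta})|$ have bounded second moments.

Put $h=\|\phi-\theta\|_b$ and $\eta=n^{-1/(b-2)}$. Integrate (8) against $\phi-\theta$ and apply $J$. Split the result as $m_{\phi-\theta}=g_1+g_2+g_3$, according to the following classes of boxes.

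*Boxes with a side shorter than $\eta$.* Their total weight $\sum|Q|^{b/2}$ is $\lesssim\eta^{b/2-1}=n^{-1/2}$. Hence $\|g_1\|_{L^2(\pi)}\lesssim n^{-1/2}$. By Minkowski's inequality, $|\xi(g_1)|\le Y_1n^{-1/2}$, where $Y_1$ does not depend on $\phi$ and $\mathbf EY_1^2\lesssim1$.

*Other boxes with $\operatorname{dist}(I_i,A_i)\ge|I_i|$ for some $i$.* Here $\theta(Q)=0$, and Lemma 4 gives $\phi(Q)\lesssim h\operatorname{dist}(I_i,A_i)^{-b/2}$. Summing over such intervals $I_i$ of one fixed length,

$$
\sum_{I_i}\Big(\frac{|I_i|}{\operatorname{dist}(I_i,A_i)}\Big)^{b/2}\lesssim k\sum_{j\ge1}j^{-b/2}\lesssim1 .
$$

There are $O(\log n)$ lengths, and the sums over the other sides converge. Hence $\|g_2\|_{L^2(\pi)}\lesssim h\log n$. Likewise $|\xi(g_2)|\le Y_2h$, where $Y_2$ is a fixed weighted sum of the $\xi_Q$ with $\mathbf EY_2^2\lesssim\log^2n$.

*The remaining boxes.* There are $O(\log^dn)$ of them, so $g_3$ lies in a fixed subspace of dimension $O(\log^dn)$. Applying $\xi$ to an orthonormal basis gives $|\xi(g_3)|\le Y_3\|g_3\|_{L^2(\pi)}$ with $\mathbf EY_3^2\lesssim\log^dn$. Since $g_3=m_{\phi-\theta}-g_1-g_2$, its norm is $\lesssim h\log n+n^{-1/2}$.

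We take $Y$ to be a constant multiple of $Y_1+Y_2+Y_3\log n$. ∎

**Proof of Proposition 2.** Write $p=m_\theta$. We use the symmetrization and contraction inequalities [22, Lemma 6.3 and Theorem 4.12] in the following form. If $\Phi$ is $C$-Lipschitz and $\Phi(0)=0$, then for a uniformly bounded class of functions $g$,

$$
\mathbf E\sup_g|(P_n-P)\,\Phi\circ g|^2\le16C^2\,\mathbf E\sup_g\Big|\frac1n\sum_i\epsilon_ig(Z^i)\Big|^2 .
$$

Apply this with $g=m_{\phi-\theta}/p$ and $\Phi(u)=\log(1+u)$. By (2), $\Phi$ is Lipschitz on the relevant range, and we extend it outside that range. For $\rho\ge n^{-1/2}$, Lemma 5 gives

$$
\mathbf E\,D_\rho^2\lesssim\frac{\Lambda^2\rho^2}{n},\qquad\text{where}\quad D_\rho=\sup_{\|\phi-\theta\|_b\le\rho}\big|(P_n-P)\log(m_\phi/p)\big| .
$$

Suppose $\hat h>\rho$. By concavity of $L$, some $\phi$ satisfies $\|\phi-\theta\|_b=\rho$ and $L(\phi)\ge L(\theta)-1$. On the other hand, (2) gives

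$$
-P\log(m_\phi/p)\ge\int(\sqrt{m_\phi}-\sqrt p)^2\,d\pi\ge c\rho^2 .
$$

Thus $D_\rho\ge c\rho^2-1/n$. When $\rho$ exceeds a sufficiently large multiple of $n^{-1/2}$, Markov's inequality gives the tail bound. For smaller $\rho$ the bound is trivial. Integrating over $\rho$ bounds $\mathbf E\,\hat h$. ∎

**Proof of Theorem 2.** We have $L(\hat\theta_k)\ge L(\theta)$. The upper bound follows from the first part of Theorem 1, Proposition 2 and Jensen's inequality.

For the lower bound, let $\alpha$ attain $\gamma=\gamma(2k)$ in (3). Choose $\ell\in[n^{-1/\gamma},2n^{-1/\gamma}]$, taking a multiple of $s$ if $s>0$. This is possible because $s\le n^{-1/2}\le n^{-1/\gamma}$. For large $n$, the measure

$$
f=\bigotimes_{i=1}^d\ \sum_{j=0}^{\alpha_i}(-1)^j\binom{\alpha_i}{j}\delta_{j\ell}
$$

is supported in $\mathcal X$. It has total mass zero and at most $2k$ atoms, whose signs alternate. Its normalized positive and negative parts $\theta^+,\theta^-$ therefore belong to $\mathcal C_k$. Their supports are at distance at least $\ell$, so $W(\theta^+,\theta^-)\ge\ell$. Since $b\ne2\alpha_i$,

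$$
\|f\|_b^2=\prod_i\int|2\sin(\ell\omega/2)|^{2\alpha_i}(1+|\omega|)^{-b-1}d\omega\lesssim\prod_i\ell^{\min(2\alpha_i,b)}\lesssim\frac1n .
$$

By (2), the $\chi^2$-divergence between the two laws of one report is $O(1/n)$. Hence the Kullback–Leibler divergence between the laws $P^+,P^-$ of the whole sample is bounded. The inequality $\int\min(dP^+,dP^-)\ge\frac12e^{-\mathrm{KL}(P^+\|P^-)}$ [23, Lemma 2.6] and the triangle inequality give

$$
\max_\pm\mathbf E_\pm W(\tilde\theta,\theta^\pm)\ge\frac\ell2\int\min(dP^+,dP^-)\gtrsim\ell .\qquad∎
$$

**Proof of Theorem 3.** Every estimate in the statement has log-likelihood at least $L(\theta)-1$. For $h\le\hat h$, we have $h\log(e+1/h)\lesssim(\hat h+n^{-1/2})\log n$. By the second part of Theorem 1, Proposition 2 and Jensen's inequality, the expected error is at most a constant times $(\Lambda\log n/\sqrt n)^{2/\gamma(2k+1)}$. ∎

## Appendix D: Proofs of Section 7

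**Proof of Proposition 3.** Taking $v=0$ in (1) gives the lower bound. The upper bounds follow from $u+v\le d$ and $2^{3/2}<3$.

If $\gamma(2k+1)>\gamma(2k)$, every maximizer for $2k+1$ satisfies $2^u3^v=2k+1$. Thus $u=0$ and $1\le v\le d$. If $2\le v<d$, the pair $(3,v-2)$ has the same value and is feasible for $2k$, a contradiction. In the remaining cases, $\gamma(2)=2$ and $\gamma(3)=3$, while $\gamma(3^d-1)=3d-1$ and $\gamma(3^d)=3d$. ∎

**Proof of Theorem 4.** Truncation does not change likelihood ratios, so we use the untruncated mechanism and the notation $dz$, $a$ of Appendix A. Let $x_0\in\mathcal U$ be nearest to $1/2$, and take $\pi$ to be the output law of $(x_0,\dots,x_0)$. We write $\langle\cdot,\cdot\rangle_\pi$ for the inner product of $L^2(\pi)$.

*Step 1: the distribution.* Choose $\ell$, a multiple of $s$ if $s>0$, with $\ell^{3v/2}\asymp\Lambda^3/\sqrt n$. This is possible since $s\le n^{-1/2}$. Put

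$$
\zeta=\delta_{x_0-\ell}-2\delta_{x_0}+\delta_{x_0+\ell},\qquad F=\zeta^{\otimes v}\otimes\delta_{x_0}^{\otimes(d-v)} .
$$

The measure $F$ has $k$ negative and $k+1$ positive atoms. Write $F=c_v(\theta'-\theta)$, where $c_v=4^v/2$ and $\theta,\theta'$ are its normalized negative and positive parts. We take $\theta$ as the true distribution.

Let $p=m_\theta$, $V=m_F$ and $\sigma=\|V\|_{L^2(\pi)}$. The explicit formula for $m_x$ gives $p=1+O(\ell)$ and $|m_\zeta|\lesssim\ell$ everywhere. It also gives $|m_\zeta(z)|\lesssim\ell^2$ for $|z-x_0|\ge\ell$. Since $\|\zeta\|_3^2\asymp\ell^3$, we have

$$
\sigma\asymp\ell^{3v/2}\asymp\Lambda^3/\sqrt n,\qquad\|V\|_\infty\lesssim\ell^v .
$$

*Step 2: an event of constant probability.* Put $\Delta=\hat\theta-\theta$. Apply Proposition 2, and apply Lemma 5 with $w=1/p$ and with $w=V/p^2$. For suitable constants, with probability at least $0.95$,

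$$
\|m_\Delta\|_{L^2(\pi)}\lesssim\frac{\Lambda}{\sqrt n},\qquad
\Big|(P_n-P)\frac{m_\Delta}p\Big|+\Big|(P_n-P)\frac{Vm_\Delta}{p^2}\Big|\lesssim\frac{\Lambda^2}n .\tag{9}
$$

The variable $V/p$ has mean zero and variance $(1+o(1))\sigma^2$, and its absolute value is uniformly $o(\sigma\sqrt n)$. By the Berry–Esseen theorem, for large $n$ the event

$$
P_n(V/p)\ge\sigma/\sqrt n\tag{10}
$$

has probability at least $0.15$. We work on the intersection of (9) and (10), which has probability at least $1/10$.

*Step 3: the MLE moves in the direction $V$.* Put $\hat p=p+m_\Delta$. The derivatives of $L$ at $\hat\theta$ toward $\theta$ and toward $\theta'$ are nonpositive. That is,

$$
P_n\frac{m_\Delta}{\hat p}\ge0,\qquad P_n\frac V{\hat p}\le c_v\,P_n\frac{m_\Delta}{\hat p}.
$$

We have $m_\Delta/p=m_\Delta/\hat p+m_\Delta^2/(p\hat p)$ and $P(m_\Delta/p)=0$. So (9) implies

$$
P_n\frac{m_\Delta^2}{p\hat p}\le C\frac{\Lambda^2}n,\qquad P_n\frac V{\hat p}\le C\frac{\Lambda^2}n .
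$$

Now apply $P_n$ to the identity

$$
\frac V{\hat p}=\frac Vp-\frac{Vm_\Delta}{p^2}+\frac Vp\cdot\frac{m_\Delta^2}{p\hat p}.
$$

Together with (9) and (10), this gives $P(Vm_\Delta/p^2)\ge\sigma/\sqrt n-O(\Lambda^2/n)$. The left side equals $\langle V,m_\Delta\rangle_\pi+O(\ell\sigma\Lambda/\sqrt n)$. Since $\sigma/\sqrt n\asymp\Lambda^3/n$ and $\ell\Lambda\to0$, for large $n$ we obtain

$$
\langle V,m_\Delta\rangle_\pi\ge\frac{\sigma}{2\sqrt n}.\tag{11}
$$

*Step 4: this movement requires transporting mass.* Let $R=\Lambda^3$, so that $R\ell\to0$. In one dimension, define

$$
g(z)=m_\zeta(z)\,\mathbf 1[\,|z-x_0|<\ell\,]-\kappa\,\mathbf 1[\,|z-x_0|\le R\ell\,],
$$

where $\kappa$ is chosen so that $\int g(z)\cosh(\lambda(z-x_0))\,dz=0$. Then $|\kappa|\lesssim\ell/R$, and hence

$$
\int|g|\,dz\lesssim\ell^2,\qquad\|g-m_\zeta\|^2_{L^2(\pi)}\lesssim\ell^4+\ell^3/R\lesssim\ell^3/R .
$$

For real $x$, set $\psi(x)=a\int g(z)e^{-\lambda|z-x|}dz$. For $x\in\mathcal U$ this equals $\langle g,m_x\rangle_\pi$. Its Lipschitz constant is $O(\ell^2)$. Since $g$ is symmetric about $x_0$, it integrates to zero against both $e^{\lambda z}$ and $e^{-\lambda z}$. Thus $\psi$ vanishes for $|x-x_0|\ge R\ell$, and so $|\psi|\lesssim R\ell^3$.

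Let $G(z)=\prod_{i\le v}g(z_i)$. Replacing one factor at a time gives $\|V-G\|_{L^2(\pi)}\lesssim\sigma R^{-1/2}$. By (9) and (11), for large $n$,

$$
\frac{\sigma}{4\sqrt n}\le\langle G,m_\Delta\rangle_\pi=\Big\langle\hat\theta-\theta,\ \prod_{i\le v}\psi(x_i)\Big\rangle\lesssim\ell^2(R\ell^3)^{v-1}\,W(\hat\theta,\theta).
$$

Using $\sigma^2\asymp\ell^{3v}$ and $\sigma\sqrt n\asymp R$, we conclude that

$$
W(\hat\theta,\theta)\gtrsim\ell R^{-v}\gtrsim\Lambda^{-3v}n^{-1/(3v)} .\qquad∎
$$

**Proof of Proposition 4.** Put $\rho=e^{-\lambda s}$ and $H=1/(1-\rho)\asymp1/s$. The inverse of the truncated geometric matrix is tridiagonal [1]. Its interior rows have nonzero entries $H^2(-\rho,\,1+\rho^2,\,-\rho)$, and its two boundary rows have entries of size $O(H)$. The inverse of the taxicab matrix is its $d$-th tensor power.

Call a report *interior* if none of its coordinates is an endpoint of $\mathcal U$. Fix $n$ and let $s\to0$. With probability tending to one, uniformly in $\theta$, all interior reports are at sup-distance more than $2s$ from each other and from the boundary.

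On this event, the interior reports contribute disjoint translates of the same pattern to $qM^{-1}$. The central entry of the pattern is $(1+\rho^2)^dH^{2d}/n$, and each other entry has at most half this size. All boundary reports together contribute $O(H^{2d-1})$ in $\ell_1$ norm, and their contributions do not meet these patterns.

Suppose there is at least one interior report, and let $\nu$ be the uniform distribution on the interior reports. For small $s$, the equal central entries exceed all other entries by more than $1$, so INV-P returns exactly $\nu$. INV-N gives equal mass to each pattern and mass $o(1)$ to everything else, so it is within $o(1)$ of $\nu$ in $W$.

For small $s$, a report is interior with probability bounded below. Conditionally on being interior, it takes each grid value with probability $O(s^d)$. Its conditional expected distance from any set of $k$ points is therefore bounded below. Since

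$$
W(\nu,\theta)\ge\int\operatorname{dist}(x,\operatorname{supp}\theta)\,d\nu(x),
$$

conditioning on which reports are interior gives a lower bound $2c-o(1)$ on both expected errors, where $c>0$ depends only on $k,d,\lambda$. ∎
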